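# A Short Proof of Differentially Private Graph Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the private spectral sparsification theorem of Arora and Upadhyay. Our algorithm adds Laplace noise to the Laplacian and runs one greedy loop, which turns the noisy matrix directly into a graph with $O(n/\varepsilon^2)$ edges. The loop is analyzed by showing that a product of two determinants grows at every step. The proof uses no semidefinite program, no matrix Bernstein inequality, and no existing sparsification theorem. It covers arbitrary non-negative weights and gives pure differential privacy.

## 1 Introduction

The edges of a network often record confidential interactions. A curator of such data would like to publish a single small graph that protects each edge and still supports many computations. Arora and Upadhyay [1, Theorem 3] showed that this is possible. Given an $n$ vertex graph $\mathcal G$, one can privately and efficiently release a graph with $O(n/\varepsilon^2)$ edges whose Laplacian is within a factor $1\pm\varepsilon$ of

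$$
L_{\widehat{\mathcal G}}:=\Big(1-\frac wn\Big)L_{\mathcal G}+\frac wn L_n. \tag{1}
$$

Here $L_n$ is the Laplacian of the complete graph, and $w=O(\sqrt{n\log n})$ for fixed privacy and accuracy parameters.

It is easy to release a *matrix* close to (1). The work lies in converting that matrix into a sparse *graph* with non-negative weights. We ask how little machinery this conversion needs. Our contributions are the following.

1. We show that one elementary loop achieves non-negativity and sparsity together. Its analysis rests on the inequality $\prod_i(1\pm\mu_i)\ge 1\pm\sum_i\mu_i$.
2. We deduce the theorem of [1] from textbook facts, with $(\alpha,0)$-differential privacy in place of $(\alpha,\beta)$-differential privacy.

The shortest earlier route we know has three stages. One adds Gaussian noise as in Dwork et al. [6]. One then projects onto the cone of Laplacians with a semidefinite program, as in Upadhyay, Upadhyay and Arora [13] (see also Fan et al. [7]). Finally, one applies the sparsification theorem of Batson, Spielman and Srivastava [2]. Our loop replaces both of the last two stages, and its whole analysis is shorter than that of [2] alone (see Table 1).

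| Proof | Privacy | Non-negative weights | Sparsity |
|---|---|---|---|
| [1] | Two Gaussian sketches, Gaussian noise, composition | Semidefinite program | Resistance sampling, then a cited sparsifier |
| [6, 13] with [2] | Gaussian noise | Semidefinite program | Cited sparsifier |
| This paper | Laplace noise | Lemma 4, proved here | The same lemma |

Table 1: Ingredients of the three proofs. Each also needs a bound on the norm of the noise.

Several ideas we use are due to others. Overlaying a complete graph comes from Blocki et al. [3], and the Laplace mechanism from Dwork et al. [5]. Adding one edge at a time between two moving barriers, and averaging over the edges to guarantee progress, come from [2]. Jambulapati, Shiragur and Sidford [9], adapting Lee and Sun [11], observed that a sparsification algorithm can recover a Laplacian from a matrix that is only known to be close to one.

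Counting steps by the growth of a determinant is classical in optimal design and ellipsoidal rounding [10, 16], and also appears in online row sampling [4]. Reis and Rothvoss [12] use determinants in a volumetric approach to sparsification. Other recent proofs of the theorem of [2] use partial coloring [14] or a variational argument [8]. To our knowledge, the greedy rule below and its analysis are new.

## 2 Preliminaries and Notations

All graphs have vertex set $[n]$, where $n\ge2$, and non-negative real weights. An edge is a pair of positive weight.

**Definition 1** (Laplacian). For a pair $e=\{u,v\}$, let $B_e=(\delta_u-\delta_v)(\delta_u-\delta_v)^\top$, where $\delta_u$ is the $u$-th standard basis vector. A graph $\mathcal G$ with weights $g_e$ has Laplacian $L_{\mathcal G}=\sum_e g_eB_e$.

**Definition 2** (Edge-level privacy). Two graphs are *neighbors* if their weights differ on one pair only, and by at most $1$. An algorithm $\mathcal M$ is *$(\alpha,\beta)$-differentially private* if
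$$\Pr[\mathcal M(\mathcal G)\in S]\le e^\alpha\Pr[\mathcal M(\mathcal G')\in S]+\beta$$
for all neighbors $\mathcal G,\mathcal G'$ and all measurable sets $S$.

**Notations.** Let $\Pi=\mathbb I-\frac1n\mathbf 1\mathbf 1^\top$, so that $L_n=n\Pi$. We regard a symmetric matrix that annihilates $\mathbf 1$ as an operator on $\mathbf 1^\perp$, which has dimension $d=n-1$. Inverses, determinants and the relation $\succ0$ refer to this space. We write $\|\cdot\|_2$ for the spectral norm. For $M\succ0$ and $P\succeq0$, the *size of $P$ relative to $M$* is
$$\tau_M(P):=\mathsf{Tr}(M^{-1}P).$$
It is linear and monotone in $P$, and positive when $P\neq0$. Running time counts real arithmetic operations and draws of noise variables.

## 3 Differentially Private Graph Sparsification

A noisy Laplacian need not be the Laplacian of any graph, so a sparsification theorem cannot be applied to it directly. This is why earlier proofs first solve a semidefinite program. We do know, however, that *some* graph is close to the noisy matrix, namely $\widehat{\mathcal G}$. Our loop needs only the existence of this graph. Its weights appear in the analysis but are never read by the loop.

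### 3.1 A High-level Overview of Our Algorithm

**Releasing a matrix.** We add independent noise of scale $4/\alpha$ to every entry of $L_{\mathcal G}$. Since $L_{\widehat{\mathcal G}}\succeq w\Pi$, this additive error is a small relative error once $w$ is large enough. After a small downward shift, we obtain a private matrix $Y$ that is likely to satisfy $Y\preceq L_{\widehat{\mathcal G}}\preceq\rho Y$, where $\rho=1+\varepsilon/5$.

**Rounding it to a sparse graph.** We build a Laplacian $A$ and a scalar $t$ while keeping the two slack matrices

$$
U=(1+\rho^3t)\,Y-A,\qquad V=A+(1-t)\,Y \tag{2}
$$

positive definite. Once $t$ is large, this forces $A/t$ to be close to $Y$.

Adding an edge to $A$ moves slack from $U$ to $V$. Increasing $t$ moves slack from $V$ to $U$ and multiplies it by $\rho^3$ on the way. Because of this extra factor, one of the two moves always increases $\det U\det V$. But $U+V$ depends only on $t$, so the product can become large only if $t$ does.

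---

**Algorithm 1** PRIVATE-ROUND$(\mathcal G,\varepsilon,\alpha,w)$

**Input:** A graph $\mathcal G$, accuracy $\varepsilon$, privacy parameter $\alpha$, and overlay weight $w$.
**Output:** A graph $\widetilde{\mathcal G}$.

1. **Privatize.** Let $N=L_{\mathcal G}+\frac4\alpha Z$, where the $n^2$ entries of $Z$ are independent with density $\frac12e^{-|z|}$.
2. **Set** $\lambda=\frac{40}{\alpha}\sqrt{n\ln(20n^2)}$ and
$$Y=\Big(1-\frac wn\Big)\,\Pi\Big(\frac{N+N^\top}{2}-\lambda\mathbb I\Big)\Pi+w\Pi .$$
3. **Output** ROUND$(Y,\varepsilon/5)$ if $Y\succ0$, and the empty graph otherwise.

---

**Algorithm 2** ROUND$(Y,\gamma)$

**Input:** An operator $Y\succ0$ on $\mathbf 1^\perp$ and a parameter $0<\gamma\le1/5$.
**Output:** A graph $\widetilde{\mathcal G}$.

1. **Initialize** $\rho=1+\gamma$, $q=\gamma/2$, $A=0$ and $t=0$.
2. **Repeat** $T=\lceil30d/\gamma^2\rceil$ times, with $U$ and $V$ given by (2):
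   - *Edge step.* If some pair $e$ has $\tau_V(B_e)\ge\rho\,\tau_U(B_e)$, take the first such pair and add $sB_e$ to $A$, where $s=q/\tau_U(B_e)$.
   - *Shift step.* Otherwise, add $s=q/\tau_V(Y)$ to $t$.
3. **Output** the graph with Laplacian $A/t$.

---

### 3.2 Main Result

**Theorem 3** (Private spectral sparsification). *Let $\alpha>0$ and $0<\varepsilon\le1$. Let $w$ be any number with $w_0\le w\le n$, where*
$$
w_0=\min\Big\{n,\ \frac{480}{\alpha\varepsilon}\sqrt{n\ln(20n^2)}\Big\}=O\Big(\frac{\sqrt{n\log n}}{\alpha\varepsilon}\Big).
$$

1. *PRIVATE-ROUND is $(\alpha,0)$-differentially private and runs in time $O(n^4/\varepsilon^2)$.*
2. *For every graph $\mathcal G$, the output $\widetilde{\mathcal G}$ has at most $750n/\varepsilon^2$ edges. With probability at least $9/10$,*
$$
(1-\varepsilon)\Big(\Big(1-\frac wn\Big)L_{\mathcal G}+\frac wnL_n\Big)\preceq L_{\widetilde{\mathcal G}}\preceq(1+\varepsilon)\Big(\Big(1-\frac wn\Big)L_{\mathcal G}+\frac wnL_n\Big).
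$$

**Proof Outline of Theorem 3.** The input is read only in Step 1, which is the Laplace mechanism. Accuracy follows from two lemmas. The first is deterministic, and the second is a standard estimate.

**Lemma 4** (Rounding). *Let $Y\succ0$ and $0<\gamma\le1/5$. Then ROUND$(Y,\gamma)$ returns a graph $\widetilde{\mathcal G}$ with at most $\lceil30d/\gamma^2\rceil$ edges. If $\mathcal H$ is any graph with $Y\preceq L_{\mathcal H}\preceq(1+\gamma)Y$, then*
$$(1-2\gamma)L_{\mathcal H}\preceq L_{\widetilde{\mathcal G}}\preceq(1+5\gamma)L_{\mathcal H}.$$

**Lemma 5** (Noise). *With probability at least $9/10$, we have $\|Z\|_2\le10\sqrt{n\ln(20n^2)}$.*

On the event of Lemma 5, we can apply Lemma 4 with $\mathcal H=\widehat{\mathcal G}$. Appendix A contains the complete proof.

**Recovering the Original Statement.** Theorem 3 of [1] asserts the same approximation and $O(n/\varepsilon^2)$ edges under $(\alpha,\beta)$-differential privacy, with
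$$w=O\Big(\frac{\log^{3/2}(1/\beta)}{\alpha\varepsilon}\sqrt{n\log n}\Big).$$
The condition $w\le n$ is implicit there, since that algorithm uses $\sqrt{1-w/n}$. For every $0<\beta\le9/10$, this value of $w$ is at least $w_0$ for a suitable absolute constant, so Theorem 3 contains the original statement.

The range $\beta>9/10$ needs no noise. One outputs ROUND$(L_{\widehat{\mathcal G}},\varepsilon/5)$ with probability $9/10$ and the empty graph otherwise. Lemma 4 gives accuracy, and any two output distributions are within total variation distance $9/10<\beta$.

## 4 Applications

**Answering cut queries.** Let $\Phi_{\mathcal G}(S)=\mathbf 1_S^\top L_{\mathcal G}\mathbf 1_S$ be the weight of the cut defined by $S$. Take $w=w_0$ and suppose that $w\le n/2$. When the approximation in Theorem 3 holds, every $S\subseteq[n]$ satisfies
$$
\left|\frac{\Phi_{\widetilde{\mathcal G}}(S)-\frac wn|S|(n-|S|)}{1-w/n}-\Phi_{\mathcal G}(S)\right|\le\varepsilon\,\Phi_{\mathcal G}(S)+2\varepsilon w|S|.
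$$
The additive term is $O(|S|\sqrt{n\log n}/\alpha)$.

**Sparsification without privacy.** For a connected graph $\mathcal G$, run ROUND on $Y=L_{\mathcal G}$, testing only the edges of $\mathcal G$. The proof of Lemma 4 is unchanged, with $\mathcal H=\mathcal G$. It yields a reweighted subgraph with $O(n/\varepsilon^2)$ edges, which is the theorem of [2] up to the constant.

## 5 Discussion

The argument of [2] adds an edge and moves both barriers in every step, while keeping the traces of both inverse slacks from increasing. This takes a Sherman–Morrison calculation for each barrier, and a further estimate to show that one edge and one weight suit both. Our loop makes one move at a time and lets one determinant fall provided that the other rises by more. A single inequality then handles both moves. The weights of the target graph enter in just one line, equation (3) below, and that line tolerates an approximate target. This is what removes the semidefinite program.

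The constant in our edge count is worse than that of [2], and we have not optimized it or the running time. Pure privacy comes from the choice of Laplace noise, and could also be obtained along the semidefinite programming route.

## A Proofs for Section 3

### A.1 Utility Proof

**Fact 6.** *Let $M\succ0$, $P\succeq0$ and $p=\tau_M(P)$. Then $\det(M+P)\ge(1+p)\det M$. If $p<1$, then also $M-P\succ0$ and $\det(M-P)\ge(1-p)\det M$.*

*Proof.* The eigenvalues $\mu_i$ of $M^{-1/2}PM^{-1/2}$ are non-negative and sum to $p$. If $p<1$, each is less than $1$, so $M-P\succ0$. In both cases,
$$\frac{\det(M\pm P)}{\det M}=\prod_i(1\pm\mu_i)\ge1\pm p.\qquad\square$$

**Proof of Lemma 4.** Initially $U=V=Y$. An edge step subtracts $sB_e$ from $U$ and adds it to $V$. A shift step subtracts $sY$ from $V$ and adds $\rho^3sY$ to $U$. In both cases the subtracted matrix has relative size exactly $q<1$, so $U$ and $V$ stay positive definite by Fact 6. The first step is a shift because $U=V$, so $t>0$ at the end. Hence $A/t$ is the Laplacian of a graph with at most $T$ edges.

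*Every step increases $\det U\det V$.* We claim that the added matrix has size at least $\rho q$ relative to the slack that receives it. For an edge step, this is the rule that selects $e$. In a shift step, every pair satisfies $\tau_V(B_e)<\rho\,\tau_U(B_e)$. Summing with the non-negative weights of $\mathcal H$ and using $Y\preceq L_{\mathcal H}\preceq\rho Y$ gives

$$
\tau_V(Y)\le\tau_V(L_{\mathcal H})\le\rho\,\tau_U(L_{\mathcal H})\le\rho^2\tau_U(Y). \tag{3}
$$

Thus $\tau_U(\rho^3sY)\ge\rho s\,\tau_V(Y)=\rho q$, as claimed. By Fact 6, every step multiplies $\det U\det V$ by at least
$$
(1-q)(1+\rho q)=1+\frac{\gamma^2(1-\gamma)}4\ge1+\frac{\gamma^2}5\ge2^{\gamma^2/5}.
$$

*The final $t$ is large.* Since $\rho^3\le1+4\gamma$, we have $U,V\preceq U+V\preceq(2+4\gamma t)Y$. After $T\ge30d/\gamma^2$ steps,
$$
8^{2d}\le\frac{\det U\det V}{(\det Y)^2}\le(2+4\gamma t)^{2d},
$$
and so $t\ge1/\gamma$.

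Dividing $V\succ0$ and $U\succ0$ by $t$ now gives
$$
(1-\gamma)Y\preceq A/t\preceq(\rho^3+\gamma)Y\preceq(1+5\gamma)Y.
$$
The lemma follows because $\rho^{-1}L_{\mathcal H}\preceq Y\preceq L_{\mathcal H}$ and $(1-\gamma)/\rho\ge1-2\gamma$. $\square$

**Proof of Lemma 5.** We use the usual net argument [15, Section 4.4]. We may write $Z_{ij}=\sqrt{2E_{ij}}\,X_{ij}$, where the $E_{ij}$ are exponential with mean $1$, the $X_{ij}$ are standard Gaussian, and all are independent. Indeed, both sides have characteristic function $\mathsf E[e^{-\theta^2E_{ij}}]=1/(1+\theta^2)$.

Let $\ell=\ln(20n^2)$. Except with probability $n^2e^{-\ell}=1/20$, all $E_{ij}$ are at most $\ell$. Condition on any such values. For fixed unit vectors $x,y$, the variable $x^\top Zy$ is then a centered Gaussian of variance at most $2\ell$. It exceeds $5\sqrt{n\ell}$ with probability at most $e^{-25n/4}$.

Let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal N|\le9^n$. Approximating the top singular vectors of $Z$ by points of $\mathcal N$ gives
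$$\|Z\|_2\le\max_{x,y\in\mathcal N}x^\top Zy+\tfrac12\|Z\|_2.$$
By a union bound, $\|Z\|_2>10\sqrt{n\ell}$ has conditional probability at most $(81e^{-25/4})^n\le5^{-n}<1/20$. The two failure probabilities sum to at most $1/10$. $\square$

### A.2 Privacy Proof of Algorithm 1

The density of $N$ is proportional to $\exp\big(-\frac\alpha4\sum_{i,j}|N_{ij}-(L_{\mathcal G})_{ij}|\big)$, with a normalizing constant independent of $\mathcal G$. Passing to a neighbor changes four entries of $L_{\mathcal G}$, each by at most $1$. The density therefore changes by a factor of at most $e^\alpha$. The output is a function of $N$ and the public parameters, so it is $(\alpha,0)$-differentially private. $\square$

### A.3 Finishing the Proof of Theorem 3

Let $\gamma=\varepsilon/5$. By Lemma 4, the output has at most $T=\lceil750(n-1)/\varepsilon^2\rceil\le750n/\varepsilon^2$ edges. Each step inverts two matrices and reads each $\tau_U(B_e)$ and $\tau_V(B_e)$ from four entries of an inverse. The total time is $O(n^3T)=O(n^4/\varepsilon^2)$.

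Since $0<w\le n$, equation (1) defines a graph $\widehat{\mathcal G}$ with $L_{\widehat{\mathcal G}}\succeq w\Pi\succ0$. By Step 2 of Algorithm 1,
$$
L_{\widehat{\mathcal G}}-Y=\Big(1-\frac wn\Big)\,\Pi\Big(\lambda\mathbb I-\frac2\alpha(Z+Z^\top)\Big)\Pi .
$$
By Lemma 5, we have $\|\frac2\alpha(Z+Z^\top)\|_2\le\lambda$ with probability at least $9/10$. On this event,
$$
0\preceq L_{\widehat{\mathcal G}}-Y\preceq2\lambda\Big(1-\frac wn\Big)\Pi\preceq\frac{\varepsilon w}6\,\Pi\preceq\frac\varepsilon6L_{\widehat{\mathcal G}},
$$
where the third inequality holds because either $w=n$ or $w\ge12\lambda/\varepsilon$. Since $(1-\varepsilon/6)(1+\varepsilon/5)\ge1$, we obtain
$$0\prec Y\preceq L_{\widehat{\mathcal G}}\preceq(1+\gamma)Y.$$
Lemma 4 with $\mathcal H=\widehat{\mathcal G}$ now gives $(1-\varepsilon)L_{\widehat{\mathcal G}}\preceq L_{\widetilde{\mathcal G}}\preceq(1+\varepsilon)L_{\widehat{\mathcal G}}$. $\square$
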